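\documentclass[12pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When is testing all pairs optimal for non-adaptive\\ group testing with inhibitors?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In group testing with inhibitors, a test is positive exactly when it contains a defective item and no inhibitor. Individual tests cannot reveal an inhibitor, so the trivial non-adaptive way to classify $n$ items is to test every pair. We determine when larger pools do better. Suppose that there are between $1$ and $d$ defectives, up to $h$ inhibitors and up to $e$ erroneous outcomes, that $d+h\le n-2$, and that the classification must always be correct. For $h\ge\sqrt n$ and $e=o(h)$, we show that the minimum number of tests is $(1+o(1))\min\{h^3,(2e+1)\binom n2\}$, whatever $d$ is. Below the crossover, the bound is attained by an explicit design built from circles in a finite plane. Once $h$ exceeds the crossover by any fixed factor greater than one, and $n$ is large, testing each pair $2e+1$ times is exactly optimal and is the only optimal design. Without errors, the threshold is $h\sim 2^{-1/3}n^{2/3}$. The same results hold for $(h,2;2e+1]$-disjunct matrices. They are the analogue for pairs of the recently proved asymptotic Erd\H{o}s--Frankl--F\"uredi conjecture.
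\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing goes back to Dorfman~\cite{dorfman}, who observed that a few defective items among $n$ can be found more cheaply by testing pools than by testing items one at a time. A design is \textit{non-adaptive} if its pools are all fixed in advance. When the bound $d$ on the number of defectives is large, pooling stops paying, and it is a classical problem to locate this point~\cite{eff,huanghwang,shangguan}. Erd\H{o}s, Frankl and F\"uredi~\cite{eff} conjectured that a $d$-disjunct matrix with fewer rows than columns needs $(1-o(1))d^2$ rows, and even $(d+1)^2$ rows, so that affine planes are extremal. Huang and Liu~\cite{huangliu} recently proved the first form, and Hu and Zhang~\cite{huzhang} the second.

Motivated by molecular biology, Farach et al.~\cite{farach} added a third kind of item. An \textit{inhibitor} makes every test containing it negative. One may then ask for the defectives only, for which a $(d+h)$-disjunct matrix suffices if there are at most $h$ inhibitors~\cite{dyachkov}. One may also ask for a \textit{classification} of all items. Chang et al.~\cite{chang} gave a non-adaptive classification scheme that tolerates errors. Bui et al.~\cite{bui} gave a nonrandom one whose decoding time is polynomial in $d$, $h$, $\log n$ and the number of errors. Both use a number of tests that is cubic in $h$. Ganesan et al.~\cite{ganesan} use fewer tests by allowing a small probability of failure, which we do not allow here.

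In their simulation section, Bui et al.\ remark that both their scheme and that of Chang et al.\ use more tests than there are items. In ordinary group testing this would mean that the design should be replaced by individual testing. Here that is not an option, because an inhibitor tested alone looks like a negative item. It shows itself only next to a defective, and no defective is known in advance. The benchmark is therefore the design that tests all $\binom n2$ pairs.

\subsection{Problem definition}

Let $e$ be the maximum number of erroneous outcomes, and let $z=2e+1$. The \textit{pair design} tests each two-element set $z$ times.

\begin{problem}
\label{prb:1}
How many inhibitors does it take before no non-adaptive design classifies $n$ items with fewer tests than the pair design?
\end{problem}

\begin{problem}
\label{prb:2}
Below that point, what is the minimum number of tests, including its leading constant?
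\end{problem}

\subsection{Problem model}

We use the model of~\cite{bui}. An input consists of disjoint sets $D,H\subseteq[n]$ of defectives and inhibitors, with $1\le|D|\le d$ and $|H|\le h$. The other items are negative. A design is a binary matrix with $n$ columns, and we identify each row with its support $R\subseteq[n]$. The test $R$ is positive iff $R\cap D\neq\emptyset$ and $R\cap H=\emptyset$. A design \textit{classifies} the items if every input can be recovered after any $e$ or fewer outcomes are flipped. Equivalently, the outcome vectors of any two inputs differ in at least $z$ positions. Let $T(n,d,h,e)$ be the least number of rows of such a design.

\subsection{Our contributions}

\textbf{Overview:} For $e=o(h)$, we answer Problem~\ref{prb:1} asymptotically, and we answer Problem~\ref{prb:2} for all $h\ge\sqrt n$.

\begin{theorem}
\label{thr:main}
For every $\eps\in(0,1/2)$ there is a constant $C$ such that the following hold whenever $d\ge1$, $d+h\le n-2$ and $h\ge Cz$.
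\begin{enumerate}
\item[(i)] $T(n,d,h,e)\ge\min\left\{z\binom n2,\ (1-\eps)h^3\right\}$.
\item[(ii)] $T(n,d,h,e)\le z\binom n2$. If $n\le h^2$, then also $T(n,d,h,e)\le(1+\eps)h^3$.
\item[(iii)] If $(1-\eps)h^3>z\binom n2$, the pair design is the only optimal design, up to the order of its rows.
\end{enumerate}
\end{theorem}

Letting $\eps$ tend to zero gives the following.

\begin{corollary}
\label{cor:main}
Let $n\to\infty$ with $d\ge1$, $d+h\le n-2$, $h\ge\sqrt n$ and $e=o(h)$. Then
\[
T(n,d,h,e)=(1+o(1))\min\left\{h^3,\ z\binom n2\right\}.
\]
Put $h^*=(zn^2/2)^{1/3}$ and fix $\eps>0$. For large $n$, the pair design is optimal if $h\ge(1+\eps)h^*$, and it is not optimal if $h\le(1-\eps)h^*$.
\end{corollary}

The same statements hold for the least number of rows of an $(h,2;z]$-disjunct matrix, the kind of matrix used in~\cite{chang,bui} to find inhibitors. For $z=1$ these are also called $(2,h)$-cover-free families. Our contribution is the lower bound. The matching construction is an inversive plane with one point removed, and the use of $3$-designs as cover-free families goes back to Mitchell and Piper~\cite{mitchell}.

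\textbf{Comparison:} Table~\ref{tbl:cmp} lists the known bounds in our range. Abdi and Bshouty~\cite{abdi} proved that a $(2,h)$-cover-free family with $h\le n/2$ needs $\Omega(\min\{h^3/\log^2h,\,n^2\})$ rows. Inserting the theorem of Hu and Zhang into the recursion of Stinson et al.~\cite{swz} gives $(1/3-o(1))h^3$ at $h=\sqrt n$, but never more than $nh$. Conditions for the exact optimality of the pair design were given by Engel~\cite{engel} and by Kim and Lebedev~\cite{kim}. To our knowledge, all such conditions require $h$ to be a constant fraction of $n$.

\begin{table}[ht]
\centering
\caption{Bounds for always-correct classification when $h\ge\sqrt n$, $d+h\le n-2$ and $e=o(h)$.}
\label{tbl:cmp}
\begin{tabular}{|l|c|c|}
\hline
Source & Type & Number of tests\\
\hline
Chang et al.~\cite{chang}, as stated in~\cite{bui} & upper & $O(z(d+h)^3\log n)$\\
Bui et al.~\cite{bui} & upper & $O((d+h)^3\log n)$\\
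Abdi and Bshouty~\cite{abdi}, $h\le n/2$ & lower & $\Omega(\min\{h^3/\log^2h,\ n^2\})$\\
\cite{huzhang} with~\cite{swz}, $h=\sqrt n$ & lower & $(1/3-o(1))h^3$\\
\textbf{Corollary~\ref{cor:main}} & \textbf{both} & $(1+o(1))\min\{h^3,\ z\binom n2\}$\\
\hline
\end{tabular}
\end{table}

\textbf{Method:} To defeat a design, we must find a pair $\{a,b\}$ and fewer than $h$ other items that meet all tests through the pair, apart from a few copies of the pair itself. The closest earlier argument is that of Hu and Zhang~\cite{huzhang}. They show that sets of probabilities $p_R$ can be met by $\tau$ points with $\tau^2\le\sum_R1/p_R$. For pairs one would need $\tau^3\le\sum_R1/p_R^2$, and this is false. For the three edges of a triangle it reads $8\le27/4$.

We therefore use the fact that $b$ is a typical member of its tests. After some cleaning, the tests through $\{a,b\}$ fall into small classes, and all tests of a class contain a common ``twin'' of $b$. The triangle has no such common point. Each test also has a part that barely meets other classes. The rest of the test is uncontrolled, but a test with a large uncontrolled part is useful to few pairs. Section~\ref{sec:one} balances these two effects for one class, with the sharp constant. Section~\ref{sec:many} combines the classes by the R\"odl nibble, and Section~\ref{sec:lower} sums over all pairs.

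\section{Preliminaries}
\label{sec:pre}

All families of sets are finite and indexed, so two distinct members may be equal as sets. We use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$ and $\kappa=4/27$.
\item $w(X)=\sum_{c\in X}w(c)$, for a weight function $w:\Omega\to[0,\infty)$ on a finite set $\Omega$ and $X\subseteq\Omega$.
\item $\tau(U)$: the least number of items needed to meet (or \textit{hit}) every member of the family $U$.
\end{itemize}

\subsection{Disjunct matrix}

\begin{definition}
A binary matrix with $n\ge s+2$ columns is $(s,2;z]$-disjunct if, for every pair $P\subseteq[n]$ and every set $X\subseteq[n]\setminus P$ of size $s$, at least $z$ rows contain $P$ and avoid $X$.
\end{definition}

The same then holds for all smaller sets $X$. Classification forces this property.

\begin{lemma}
\label{lem:nec}
Let $d,h\ge1$ and $n\ge h+1$. A design that classifies the items is $(h-1,2;z]$-disjunct.
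\end{lemma}

\begin{proof}
Let $P=\{a,b\}$ and $|X|=h-1$. The inputs $(D,H)=(\{a\},X)$ and $(\{a\},X\cup\{b\})$ give different outcomes exactly on the tests that contain $P$ and avoid $X$.
\end{proof}

\subsection{The Frankl--R\"odl--Pippenger theorem}

The only external result used in the lower bound is the fractional form of the Frankl--R\"odl--Pippenger covering theorem; see Kahn~\cite{kahn} and Kahn and Kayll~\cite{kahnkayll}. We state it with the roles of vertices and edges exchanged.

\begin{theorem}[\cite{kahn,kahnkayll}]
\label{thr:nibble}
For every integer $K\ge1$ and every $\eps>0$ there is $\beta_0>0$ with the following property. Let $F$ be a family of subsets of $\Omega$ such that each item lies in at most $K$ members. Let $f:\Omega\to[0,\infty)$ satisfy $f(A)\ge1$ for every member $A$, and $f(A\cap A')\le\beta_0$ for any two distinct members. Then $\tau(F)\le(1+\eps)f(\Omega)$.
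\end{theorem}

\section{Two nonrandom designs}
\label{sec:upper}

This section proves Theorem~\ref{thr:main}(ii).

\begin{theorem}
\label{thr:upper}
Let $d\ge1$ and $d+h\le n-2$. The pair design classifies the items. Moreover, for every odd prime $q\ge\max\{h+z,\sqrt n\}$, there is a nonrandom design with $q^3-q^2+zn$ tests that classifies the items and is decoded with $O(nq)$ operations. Both designs are $(h,2;z]$-disjunct.
\end{theorem}

Suppose that $n\le h^2$ and $z\le h/C$. Then $zn\le h^3/C$, and by the prime number theorem $q/h$ can be made arbitrarily close to $1$ by taking $C$ large. So Theorem~\ref{thr:upper} implies Theorem~\ref{thr:main}(ii).

\subsection{Encoding procedure}

Identify the items with distinct points of $\F_q^2$. Fix a non-square $\nu\in\F_q$ and let $Q(x)=x_1^2-\nu x_2^2$, which vanishes only at $x=0$. For each center $c\in\F_q^2$ and each $\rho\in\F_q\setminus\{0\}$, test the items on the \textit{circle} $\{x:Q(x-c)=\rho\}$. In addition, test each item alone $z$ times. We call this the circle design.

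\subsection{Decoding procedure}

For the circle design, obtain $D$ from the individual tests by majority vote, and fix $a\in D$. Declare $b\notin D$ to be an inhibitor iff at most $e$ of the circles through $a$ and $b$ are reported positive.

For the pair design, first correct all outcomes by majority vote. Declare an item to be an inhibitor iff it lies in no positive pair. Declare a non-inhibitor to be defective iff all its pairs with other non-inhibitors are positive.

\subsection{Correctness and decoding complexity}

For $a\ne b$, the equation $Q(a-c)=Q(b-c)$ is a nontrivial linear equation in $c$. At each solution the common value is nonzero, since $c$ cannot equal both $a$ and $b$. Hence exactly $q$ circles pass through $a$ and $b$. Three non-collinear points give two independent linear equations, so they lie on one circle. Three collinear points lie on none, because $Q(x-c)$ has degree exactly two along any line.

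Thus any $h$ other items meet at most $h$ of the circles through $a$ and $b$, leaving at least $q-h\ge z$. This proves disjunctness. If $a\in D$ and $b$ is negative, at least $z-e=e+1$ of these circles are reported positive. If $b$ is an inhibitor, at most $e$ are. The decoder reads at most $z+q\le2q$ outcomes per item and locates each with $O(1)$ field operations.

The pair design is clearly disjunct. Its decoder is correct because there is at least one defective and there are at least two negative items. This proves Theorem~\ref{thr:upper}.

\section{Covering one class of tests}
\label{sec:one}

In this section $U$ is a finite set whose elements we call tests. A \textit{weighting} $\mu$ gives each nonempty $A\subseteq U$ a weight $\mu(A)\ge0$. The \textit{load} of $R\in U$ is $\sum_{A\ni R}\mu(A)$. There will be two weightings. Sets arrive at random according to the first, and we may then choose further sets within an average budget given by the second.

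\begin{theorem}
\label{thr:one}
Let $\omega$ and $\mu$ be weightings with loads $u_R\ge0$ and $y_R>0$, respectively. Select each nonempty $B\subseteq U$ independently with probability $1-\exp(-\omega(B))$, and let $S$ be the set of tests in no selected set. There is a randomized rule which, given $S$, either gives up or returns sets whose union contains $S$, such that
\begin{enumerate}
\item[(a)] each set $A$ is returned with probability at most $\mu(A)$;
\item[(b)] the rule gives up with probability at most $\displaystyle\sum_{R\in U}\frac{\kappa}{y_R(y_R+u_R)}$.
\end{enumerate}
Both probabilities are taken over $S$ and the randomness of the rule.
\end{theorem}

For a single test with $u=0$ and $y\le1$, this is the inequality $1-y\le\kappa/y^2$, which is tight at $y=2/3$. The proof occupies the next three subsections. Throughout, put
\[
V(W)=\Big(\sum_{R\in W}y_R^{-2}\Big)^{1/2}\qquad(W\subseteq U).
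\]

\subsection{Covering a fixed set}

\begin{lemma}
\label{lem:fixed}
Let $\mu$ be a weighting whose loads $y_R$ are positive on $W\subseteq U$. There is a random cover of $W$ that uses each set $A$ with probability at most $V(W)\mu(A)$.
\end{lemma}

\begin{proof}
We use induction on $|W|$, the empty case being trivial. Scaling $\mu$ does not change $V(W)\mu$, so assume that the least load on $W$ is $y_{R_0}=1$. Choose one set $A_0\ni R_0$, taking $A$ with probability $\mu(A)$. If $|W|=1$ we are done.

Otherwise $V:=V(W)>1$. Define $\mu'(A)=V\mu(A)-\Pr[A_0=A]\ge0$ and $c_R=\Pr[R\in A_0]$. The load of $R\in W$ under $\mu'$ is $Vy_R-c_R>0$. Let $V'$ be defined from these loads as $V(\cdot)$ is from $y_R$. For $v>1$ and $0\le c\le1$ we have
\[
(v-c)^2-(1-c)(v^2-1)=c(v-1)^2+(1-c)^2\ge0.
\]
Using this with $v=Vy_R$, and then $y_R\ge1$, we get
\[
\E\,V'(W\setminus A_0)^2=\sum_{R\in W\setminus\{R_0\}}\frac{1-c_R}{(Vy_R-c_R)^2}
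\le\sum_{R\in W\setminus\{R_0\}}\frac1{y_R^2(V^2-1)}=1.
\]
Hence $\E\,V'(W\setminus A_0)\le1$. Cover $W\setminus A_0$ by the induction hypothesis for $\mu'$. In total, $A$ is used with probability at most $\Pr[A_0=A]+\mu'(A)=V\mu(A)$.
\end{proof}

\subsection{A potential function}

Given numbers $x_R>0$ and $v_R\ge0$, define
\begin{equation}
\label{eq:Phi}
\Phi(W)=\inf_{s>0}\left[s+\sum_{R\in W}\frac{\kappa}{sx_R(sx_R+v_R)}\right].
\end{equation}
Then $\Phi(\emptyset)=0$, and the infimum is attained if $W\neq\emptyset$.

\begin{lemma}
\label{lem:drop}
Let $W\ne\emptyset$ and $\Phi(W)\le1$. Let $s$ attain the infimum, and put $p_R=sx_R+v_R$ and $g_R=\kappa/(sx_Rp_R)$. Then for every $B\subseteq W$,
\[
\Phi(W)-\Phi(W\setminus B)\ge\sum_{R\in B}\frac{g_R}{p_R}.
\]
\end{lemma}

\begin{proof}
If $p_R\ge1$ for all $R\in B$, it suffices to use the same $s$ for $W\setminus B$. So suppose that $p_{R_0}<1$ for some $R_0\in B$.

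Put $r_R=sx_R/p_R\in(0,1]$ and $\alpha_R=g_R(2+r_R)$. The derivative in $s$ vanishes, so
\begin{equation}
\label{eq:stat}
s=\sum_{R\in W}g_R(1+r_R),\qquad\text{and hence}\qquad\sum_{R\in W}\alpha_R=\Phi(W)\le1.
\end{equation}
By the AM--GM inequality, $(5+r)^2(2+r)\ge108\,r^{2/3}\ge108\,r$ for $0<r\le1$. Since $g_R=\kappa/(r_Rp_R^2)$, this gives
\begin{equation}
\label{eq:p}
\frac1{p_R}=\left(\frac{27\,\alpha_Rr_R}{4(2+r_R)}\right)^{1/2}\le\frac{5+r_R}4\sqrt{\alpha_R}.
\end{equation}
In particular, $\alpha:=\alpha_{R_0}>4/9$.

Now use $3s/4$ in \eqref{eq:Phi} for $W\setminus B$. This multiplies the term $g_R$ by
\[
\frac{16}{3(4-r_R)}\le\frac{5+r_R}4+\frac5{54}(2+r_R).
\]
The inequality holds at $r_R=0$ and $r_R=1$, and so in between by convexity. Also, \eqref{eq:stat} gives $\Phi(W)=3s/4+\sum_{R\in W}g_R(5+r_R)/4$. Subtracting and applying \eqref{eq:p},
\[
\Phi(W)-\Phi(W\setminus B)-\sum_{R\in B}\frac{g_R}{p_R}
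\ge\sum_{R\in B}g_R\frac{5+r_R}4\left(1-\sqrt{\alpha_R}\right)-\frac5{54}\sum_{R\in W\setminus B}\alpha_R.
\]
All terms of the first sum on the right are nonnegative, and $g_R(5+r_R)/4\ge\alpha_R/2$. The right side is therefore at least
\[
\frac\alpha2(1-\sqrt\alpha)-\frac5{54}(1-\alpha)=\frac{1-\sqrt\alpha}{54}\left(27\alpha-5-5\sqrt\alpha\right)\ge0,
\]
because $27\alpha>12$ and $\alpha\le1$.
\end{proof}

\begin{lemma}
\label{lem:flow}
In the setting of Theorem~\ref{thr:one}, for every $\theta>0$,
\[
\E\min\{1,\theta V(S)\}\le\theta+\sum_{R\in U}\frac\kappa{y_R(y_R+u_R)}.
\]
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, define $S_\lambda$ like $S$ but with $\lambda\omega$ in place of $\omega$. Put
\[
G_\lambda(W)=\E\min\{1,\theta V(S_\lambda\cap W)\}.
\]
Let $\Phi_\lambda$ be the function \eqref{eq:Phi} with $x_R=y_R/\theta$ and $v_R=\lambda u_R$. Taking $s=\theta$ shows that it is enough to prove $G_1(U)\le\Phi_1(U)$.

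We need three facts. First, $\Phi_0(W)=(\theta V(W))^{2/3}\ge G_0(W)$. Second, $\Phi_\lambda(W)$ is continuous in $\lambda$, since for $W\neq\emptyset$ the variable $s$ can be confined to a compact interval of $(0,\infty)$ independent of $\lambda$. Third, $G_\lambda(W)$ is affine in each $\exp(-\lambda\omega(B))$, and its value conditional on $B$ being selected is $G_\lambda(W\setminus B)$. Therefore
\begin{equation}
\label{eq:der}
\frac{\partial}{\partial\lambda}G_\lambda(W)=-\sum_B\omega(B)\big(G_\lambda(W)-G_\lambda(W\setminus B)\big).
\end{equation}

Suppose that $G_1(U)>\Phi_1(U)$. For small $\eta>0$, the function $G_\lambda(W)-\Phi_\lambda(W)-\eta\lambda$ then has a positive maximum over $W\subseteq U$ and $\lambda\in[0,1]$. Fix a maximizer $(W,\lambda)$. Necessarily $W\ne\emptyset$, $\lambda>0$ and $\Phi_\lambda(W)<1$. Take $s$, $p_R$ and $g_R$ from Lemma~\ref{lem:drop}. By maximality and that lemma, for every $B$,
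\[
G_\lambda(W)-G_\lambda(W\setminus B)\ge\Phi_\lambda(W)-\Phi_\lambda(W\setminus B)\ge\sum_{R\in B\cap W}\frac{g_R}{p_R}.
\]
So the derivative \eqref{eq:der} is at most $-\sum_{R\in W}u_Rg_R/p_R$.

Let $\varphi(\ell)$ be the bracket in \eqref{eq:Phi} for this fixed $s$ and $v_R=\ell u_R$. Then $\varphi(\ell)\ge\Phi_\ell(W)$, with equality at $\ell=\lambda$. Hence the smooth function $G_\ell(W)-\varphi(\ell)-\eta\ell$ attains its maximum over $[0,1]$ at $\lambda>0$, and its derivative there is nonnegative. But $\varphi'(\lambda)=-\sum_{R\in W}u_Rg_R/p_R$, so this derivative is at most $-\eta$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thr:one}}

If $\E\,V(S)\le1$, always cover $S$ by Lemma~\ref{lem:fixed}. Otherwise, since $V(S)$ takes finitely many values, we can choose $\theta>0$ and a function $f(S)\in[0,1]$ such that
\[
f(S)=1\text{ if }\theta V(S)<1,\qquad f(S)=0\text{ if }\theta V(S)>1,\qquad\E[f(S)V(S)]=1.
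\]
With probability $f(S)$, cover $S$ by Lemma~\ref{lem:fixed}, and otherwise give up. Then (a) holds. Moreover, $1-f(S)+\theta f(S)V(S)=\min\{1,\theta V(S)\}$ for every $S$. So the probability of giving up is $\E\min\{1,\theta V(S)\}-\theta$, and Lemma~\ref{lem:flow} gives (b). \hfill$\square$

\section{Covering many classes of tests}
\label{sec:many}

One item may hit tests in several classes. We now show that almost nothing is lost by treating the classes separately.

\begin{theorem}
\label{thr:many}
For every $\eps\in(0,1)$, integer $K\ge1$ and real $L\ge1$, there is $\delta>0$ with the following property. Let $w$ be a weight function on $\Omega$. Let $U$ be a family of subsets of $\Omega$, partitioned into classes, and let $N_R\subseteq R$ for each $R\in U$. Assume that
\begin{enumerate}
\item[(C1)] $w(R)\le L$ for all $R\in U$, and each item lies in at most $K$ members of $U$;
\item[(C2)] the members of each class have a common item;
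\item[(C3)] $w(N_R\cap R')\le\delta$ whenever $R$ and $R'$ are in different classes.
\end{enumerate}
Then
\[
\tau(U)\le(1+\eps)w(\Omega)+5\eps|U|+\sum_{R\in U}\frac{\kappa}{(w(N_R)+\eps)(w(R)+\eps)}.
\]
\end{theorem}

Theorem~\ref{thr:nibble} does not apply directly, because tests may overlap heavily. We first settle the heavy overlaps by a random choice and apply the nibble afterwards, in the spirit of~\cite{kahnkayll}.

\subsection{Hitting a random subfamily}

Consider a random subfamily $F^*$ of a family $F$, generated from independent random variables called \textit{seeds}. Each event $\{A\in F^*\}$ is determined by a specified set of seeds. Two members are \textit{related} if they are the same member or share a seed.

\begin{lemma}
\label{lem:round}
For $\eps,\gamma\in(0,1)$, an integer $K\ge1$ and $L,J\ge1$, there is $\beta>0$ with the following property. Let $F$ consist of nonempty subsets of $\Omega$ of weight at most $L$. Suppose that each item lies in at most $K$ members and that distinct members intersect in weight at most $\beta$. If $\Pr[A\in F^*]\le w(A)$ for all $A\in F$, and each member is related to at most $J$ members, then
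\[
\E\,\tau(F^*)\le(1+\eps)w(\Omega)+2\gamma|F|.
\]
\end{lemma}

\begin{proof}
Let $\xi_A$ be the indicator of $A\in F^*$, and let $\pi_A=\E\,\xi_A$. Selected members with $\pi_A<\gamma$ are hit one by one, at expected cost at most $\gamma|F|$. From now on consider only members with $\pi_A\ge\gamma$.

Let $X$ be the set of items that lie in two distinct related members. Then $w(X)\le J\beta|F|$, so $\sum_Aw(A\cap X)\le KJ\beta|F|$. Put $f=0$ on $X$, and define
\[
f(c)=w(c)\prod_{A\ni c}\frac{\xi_A}{\pi_A}\quad(c\notin X),\qquad
Z_A=\sum_{c\in A\setminus X}w(c)\prod_{A'\ni c,\ A'\ne A}\frac{\xi_{A'}}{\pi_{A'}}.
\]
The factors in each product are independent. Hence $\E f(\Omega)\le w(\Omega)$ and $\E Z_A=w(A\setminus X)$. Also $f(A)=\xi_AZ_A/\pi_A$.

The terms of $Z_A$ indexed by $c$ and $c'$ are independent unless $c'$ lies in a member $A''\ne A$ related to some member $A'\neq A$ containing $c$. For fixed $c$ there are at most $KJ$ such $A''$, so these items $c'\in A$ have total weight at most $KJ\beta$. Each product is at most $\gamma^{-K}$, and so $\operatorname{Var}Z_A\le\gamma^{-2K}LKJ\beta$. It follows that
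\[
\sum_A\E|Z_A-w(A)|\le\left(KJ\beta+\gamma^{-K}\sqrt{LKJ\beta}\right)|F|.
\]

Put $\rho=\eps/3$, and call $A$ \textit{deficient} if $Z_A<(1-\rho)\pi_A$. This implies $|Z_A-w(A)|>\rho\gamma$. By Markov's inequality, for small $\beta$ the expected number of deficient members is at most $\gamma|F|$. Hit these one by one as well.

The function $f/(1-\rho)$ gives weight at least $1$ to every remaining member of $F^*$. It gives weight at most $\beta\gamma^{-K}/(1-\rho)$ to the intersection of two of them. For small $\beta$, Theorem~\ref{thr:nibble} hits them all with at most $\frac{1+\rho}{1-\rho}f(\Omega)\le(1+\eps)f(\Omega)$ items. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thr:many}}

We call the members of $U$ tests. By (C1) and (C2), each class has at most $K$ tests.

\textit{Constants.} For $\eta>0$, put
\[
m(\eta)=(1+KL/\eta)^K,\qquad M(\eta)=2^{m(\eta)},\qquad J(\eta)=(1+K^2M(\eta))^2.
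\]
Let $\beta(\eta)$ be given by Lemma~\ref{lem:round} for $\eps$, $\gamma=\eps/M(\eta)$, $K$, $L$ and $J(\eta)$. Set $\eta_0=1$ and $\eta_{i+1}=\min\{\eta_i/2,\beta(\eta_i)\}$. Finally, let $I=\lceil K^2L/\eps\rceil$ and $\delta=\eps/m(\eta_I)$.

\textit{Removing intermediate overlaps.} By (C1), $\sum_{R'\ne R}w(R\cap R')\le KL$ for every test $R$. So for some $0\le i<I$, the intersections with $\eta_{i+1}<w(R\cap R')\le\eta_i$ have total weight at most $KL|U|/I\le\eps|U|/K$. Let $\Omega_0$ be their union. Then
\begin{equation}
\label{eq:lost}
\sum_{R\in U}w(R\cap\Omega_0)\le\eps|U|.
\end{equation}
Write $m$, $M$ and $J$ for the values at $\eta_i$, and note that $m\delta\le\eps$. Let $\Gamma$ be the graph on $U$ that joins distinct tests $R,R'$ if $w(R\cap R')>\eta_i$. Its degrees are at most $KL/\eta_i$, so each ball of radius $K$ has at most $m$ tests.

\textit{Atoms.} For an item $c\notin\Omega_0$, consider the subgraph of $\Gamma$ induced by the tests containing $c$. The vertex sets of its components are the \textit{atoms} of $c$. For an atom $A$, let $\Omega_A\ne\emptyset$ be the set of items outside $\Omega_0$ that have $A$ as an atom. These sets have the following properties.
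\begin{itemize}
\item For each test $R$, the sets $\Omega_A$ with $A\ni R$ partition $R\setminus\Omega_0$. In particular, $w(\Omega_A)\le L$, and any item of $\Omega_A$ hits all tests of $A$. Each item lies in at most $K$ of the sets $\Omega_A$.
\item An atom containing $R$ lies in the ball of radius $K$ about $R$. So each test is in at most $M$ atoms, and there are at most $M|U|$ atoms.
\item If $A\neq A'$, then $w(\Omega_A\cap\Omega_{A'})\le\eta_{i+1}\le\beta(\eta_i)$. Indeed, suppose that $c$ lies in both sets, and take $R\in A$ and $R'\in A'$. These tests are distinct and non-adjacent, and $c\in(R\cap R')\setminus\Omega_0$. Hence $w(R\cap R')\le\eta_{i+1}$.
\end{itemize}

Call an atom \textit{inner} if it is contained in one class, and \textit{outer} otherwise. Suppose that $c\in N_R\setminus\Omega_0$ and that the atom of $c$ containing $R$ is outer. Then $c\in N_R\cap R'$ for some test $R'$ of another class within distance $K$ of $R$. By (C3), such items have total weight at most $m\delta\le\eps$. Therefore
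\begin{equation}
\label{eq:inner}
\sum_{A\ni R,\ A\text{ inner}}w(\Omega_A)\ge w(N_R)-w(R\cap\Omega_0)-\eps.
\end{equation}

\textit{The random choice.} Select each outer atom $B$ independently with probability $1-\exp(-w(\Omega_B))\le w(\Omega_B)$. For each class $Y$, define two weightings on $Y$. Let $\omega(B')$ be the sum of $w(\Omega_B)$ over the outer atoms with $B\cap Y=B'$. Let $\mu(A)=w(\Omega_A)$ for atoms $A\subseteq Y$ and $\mu(A)=0$ for other sets, and then add
\[
\sigma_R=w(R\cap\Omega_0)+2\eps
\]
to $\mu(\{R\})$ for each $R\in Y$. By \eqref{eq:inner} and the first property above, the loads satisfy
\begin{equation}
\label{eq:loads}
y_R\ge w(N_R)+\eps,\qquad y_R+u_R=w(R)+2\eps.
\end{equation}

The set of tests of $Y$ in no selected outer atom is distributed as $S$ in Theorem~\ref{thr:one}. Apply the rule of that theorem, with fresh randomness for each class. If it gives up, hit the whole class with one item, using (C2). Whenever it returns a singleton $\{R\}$, then with probability $\sigma_R/\mu(\{R\})$ discard that singleton and hit $R$ with an arbitrary item of $R$. Keep all other returned sets. Almost surely only atoms are kept, and an atom $A$ is kept with probability at most $w(\Omega_A)$. By \eqref{eq:lost} and \eqref{eq:loads}, the expected number of items used so far is at most
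\begin{equation}
\label{eq:sofar}
3\eps|U|+\sum_{R\in U}\frac\kappa{(w(N_R)+\eps)(w(R)+\eps)}.
\end{equation}

\textit{Completing the hitting set.} Every test not yet hit belongs to a selected outer atom or a kept inner atom. It remains to hit the corresponding sets $\Omega_A$. We have one seed for each outer atom and one for each class. The fate of an atom depends on at most $1+KM$ seeds, and a seed affects at most $1+K^2M$ atoms. So each atom is related to at most $J$ atoms. Lemma~\ref{lem:round} bounds the expected remaining cost by $(1+\eps)w(\Omega)+2\eps|U|$. Adding \eqref{eq:sofar} proves the theorem. \hfill$\square$

\section{Lower bound on the number of tests}
\label{sec:lower}

Consider a family of tests, each with at least three items. Call a pair $P$ \textit{$k$-protected} if no set of fewer than $k$ items outside $P$ hits all tests containing $P$. The next theorem gives a price for each protected pair, however few such pairs there are. This is what turns an asymptotic estimate into exact optimality of the pair design.

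\begin{theorem}
\label{thr:price}
For every $\eps\in(0,1)$ there is $C_0\ge1$ such that the following holds for all real $k\ge C_0$ and all $n\ge C_0k$. If $t$ subsets of $[n]$, each of size at least three, make $\gamma\binom n2$ pairs $k$-protected, then $t\ge(1-\eps)\gamma k^3$.
\end{theorem}

We prove this with $1-O(\eps)$ in place of $1-\eps$, for $\eps<1/10$. Give every item the weight
\[
w=\frac{2k}{3n}.
\]
Choose $L\ge1$ such that $p^2\exp(-\eps p/2)\le\eps$ for all $p>L$. Put $K=\lceil L^2/\eps\rceil$ and $\eps_1=\eps/L^2$, and let $\delta$ be given by Theorem~\ref{thr:many} for $\eps_1$, $K$ and $L$. Put
\[
\Delta=\frac{4KL^4}{\eps\delta^2},\qquad M=2^{(1+\Delta)^K}.
\]
Take $C_0$ so large that $\eps k\ge1$ and $w\le\min\{\delta/2,\ \eps_1/2,\ \eps/(LM)\}$. A test $R$ is \textit{small} if $w|R|\le L$, and \textit{large} otherwise.

For each ordered $k$-protected pair $(a,b)$, we hit all tests through $a$ and $b$ by other items. The \textit{cost} of a step is the number of items it uses. Its \textit{total cost} is the sum over all these ordered pairs.

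\subsection{Large tests and popular items}

As in~\cite{abdi}, large tests are hit at random. Draw $\lceil\eps k\rceil\le2\eps k$ independent uniform items from $[n]\setminus\{a,b\}$. Since $|R|-2\ge|R|/3$, a test $R\supseteq\{a,b\}$ is missed with probability at most $\exp(-\eps k|R|/(3n))=\exp(-\eps w|R|/2)$. Hit each missed large test with one more item, and fix a draw that is no worse than average. Apart from $2\eps k$ per ordered pair, the total cost is at most
\begin{equation}
\label{eq:c1}
\sum_{R\text{ large}}|R|^2\exp(-\eps w|R|/2)\le\frac{\eps t}{w^2}.
\end{equation}

Next consider the small tests through $a$ and $b$. As long as some item other than $a$ and $b$ lies in more than $K$ of the remaining ones, take that item and delete the tests it hits. The total cost is at most
\begin{equation}
\label{eq:c2}
\frac1K\sum_{R\text{ small}}|R|^2\le\frac{\eps t}{w^2}.
\end{equation}
Let $U_{ab}$ be the family of small tests that remain. Each item other than $a$ and $b$ lies in at most $K$ of them.

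\subsection{Classes and twins}

Fix $a$, and let $F_a$ be the family of small tests containing $a$. For $R\in F_a$, put
\[
N^a_R=\{b:\ (a,b)\text{ is $k$-protected and }R\in U_{ab}\}\subseteq R\setminus\{a\}.
\]
Two distinct items $b,c$ lie together in at most $K$ of the sets $N_R^a$, because each such $R$ is a member of $U_{ab}$ containing $c$.

For distinct $R,R'\in F_a$, draw an arc from $R$ to $R'$ if $w|R\cap N^a_{R'}|>\delta$. Since $\delta/w\ge2$, this intersection contains at least $\delta^2/(2w^2)$ ordered pairs of distinct items. The test $R$ has at most $L^2/w^2$ such pairs, and each is counted for at most $K$ tests $R'$. So $R$ has outdegree at most $2KL^2/\delta^2$, and the underlying undirected graph has average degree at most $4KL^2/\delta^2$. Call a test \textit{crowded} if its degree exceeds $\Delta$. At most $\eps|F_a|/L^2$ tests are crowded. Let $\Lambda_a$ be the graph left after deleting them.

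For a vertex $R$ of $\Lambda_a$, call two distinct items of $R\setminus\{a\}$ \textit{twins in $R$} if they belong to the same tests within distance $K$ of $R$ in $\Lambda_a$. There are at most $M$ membership patterns, so at most $M$ items of $R\setminus\{a\}$ have no twin in $R$.

Remove from $U_{ab}$ all crowded tests and all tests in which $b$ has no twin, hitting each with one item. Since $\sum_a|F_a|\le tL/w$, the total cost is at most
\begin{equation}
\label{eq:c3}
\frac{tL}w\left(\frac\eps{L^2}\cdot\frac Lw+M\right)\le\frac{2\eps t}{w^2}.
\end{equation}
Let $U'_{ab}$ be the remaining family. Its \textit{classes} are the components of the subgraph of $\Lambda_a$ that it induces.

\begin{lemma}
\label{lem:twin}
The tests of each class have a common item outside $\{a,b\}$.
\end{lemma}

\begin{proof}
Let $W$ be a connected set of at most $K+1$ tests of a class. Take $R\in W$ and a twin $c$ of $b$ in $R$. All tests of $W$ contain $b$ and lie within distance $K$ of $R$, so they all contain $c$. As $W\subseteq U_{ab}$, this forces $|W|\le K$. Hence the class has no connected subset of size $K+1$. It therefore has at most $K$ tests, and we may take $W$ to be the whole class.
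\end{proof}

\subsection{Proof of Theorem~\ref{thr:price}}

Apply Theorem~\ref{thr:many} with $\eps_1$ and $\Omega=[n]\setminus\{a,b\}$, to the sets $R\setminus\{a,b\}$ for $R\in U'_{ab}$ and their subsets $N^a_R\setminus\{b\}$. Condition (C1) holds by construction, and (C2) is Lemma~\ref{lem:twin}. Condition (C3) holds because no arc joins two different classes. Since $2w\le\eps_1\le\eps$, the cost of hitting $U'_{ab}$ is at most
\begin{equation}
\label{eq:c4}
(1+\eps)\frac{2k}3+5\eps_1|U_{ab}|+\sum_{R\in U_{ab}}\frac{\kappa}{w^2\,|N^a_R|\,|R|}.
\end{equation}
We have $\sum_{(a,b)}|U_{ab}|\le tL^2/w^2$, so the middle terms sum to at most $5\eps t/w^2$. For the last terms, fix a test $R$. There are $|R|$ choices of $a\in R$, and for each of them exactly $|N^a_R|$ items $b$ have $R\in U_{ab}$. So $R$ contributes at most $\kappa/w^2$.

Each of the $\gamma n(n-1)$ ordered protected pairs needs at least $k$ items. Adding \eqref{eq:c1}--\eqref{eq:c4} and the $2\eps k$ random items per pair gives
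\[
\gamma n(n-1)\left(k-2\eps k-(1+\eps)\frac{2k}3\right)\le(\kappa+9\eps)\frac t{w^2}\le(1+61\eps)\frac{tn^2}{3k^2}.
\]
Therefore
\[
t\ge\frac{1-8\eps}{1+61\eps}\cdot\frac{n-1}n\cdot\gamma k^3.
\]
As $n\ge1/\eps$, this proves Theorem~\ref{thr:price}. \hfill$\square$

\subsection{Disjunct matrices and classification}

\begin{theorem}
\label{thr:disjunct}
For every $\eps\in(0,1/2)$ there is $C$ such that, for all integers $z\ge1$, $h\ge Cz$ and $n\ge h+1$, every $(h-1,2;z]$-disjunct matrix with $n$ columns has at least $\min\{z\binom n2,(1-\eps)h^3\}$ rows. If $(1-\eps)h^3>z\binom n2$, then equality holds only for the matrix that lists every pair $z$ times.
\end{theorem}

\begin{proof}
Take $C_0$ from Theorem~\ref{thr:price}, and put $C=C_0^3$ and $k=\min\{h,(zn^2)^{1/3}\}$. Then $k\ge C_0$ and $n/k\ge(n/z)^{1/3}\ge C_0$.

Let $\gamma$ be the fraction of pairs $P$ that occur as a row fewer than $z$ times. Take such a pair and any set of at most $h-1$ other items. At least $z$ rows contain $P$ and avoid that set, and one of them has at least three items. So $P$ is $k$-protected by the rows of size at least three. By Theorem~\ref{thr:price}, the number of rows is at least
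\begin{equation}
\label{eq:mix}
(1-\gamma)\,z\binom n2+\gamma\,(1-\eps)k^3.
\end{equation}
If $k=h$, the bound follows. Otherwise $(1-\eps)k^3\ge zn^2/2>z\binom n2$, and it follows again.

Finally, suppose that $(1-\eps)h^3>z\binom n2$. Then $(1-\eps)k^3>z\binom n2$ in both cases. By \eqref{eq:mix}, a matrix with $z\binom n2$ rows has $\gamma=0$, so it lists every pair exactly $z$ times.
\end{proof}

Parts (i) and (iii) of Theorem~\ref{thr:main} now follow from Lemma~\ref{lem:nec} and Theorems~\ref{thr:upper} and~\ref{thr:disjunct}. An $(h,2;z]$-disjunct matrix is also $(h-1,2;z]$-disjunct, so the same two theorems give the stated results for such matrices.

\section{Conclusion}

For $h\ge\sqrt n$, $d+h\le n-2$ and $e=o(h)$, classifying $n$ items takes $(1+o(1))\min\{h^3,(2e+1)\binom n2\}$ non-adaptive tests. In this range, no mixture of larger pools and direct pair tests is asymptotically better than the cheaper of two simple designs.

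Three questions remain. The constant $C$ in our proof grows very quickly as $\eps\to0$, so we obtain no useful second-order term and no guarantee at practical sizes. For $h$ well below $\sqrt n$, the lower bound still holds, but we do not claim that it is tight. We also leave open the leading constant when the number of errors is comparable to $h$.

\end{document}
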